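# When Optimistic Initial Values Survive Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A greedy learner with optimistic initial values explores because untried actions keep their high values. When values are computed from shared features, training one action moves the others, and it has not been known when the strategy still works. We give a necessary and sufficient condition for least-squares Q-learning with any finite set of normalized, nonnegatively correlated feature vectors. The condition is the maximum principle of potential theory. If it holds, initialization alone yields $\tilde O(\sqrt T)$ regret. If it fails, greedy learning has linear regret under every tuning, and adding random actions still leaves the learning time exponential in the horizon. For continuous spaces we find a dimension barrier. Optimistic initialization gives polynomial learning time with the exponential kernel on an interval, and with nested tilings in any fixed dimension. On a square it fails for every continuous one-to-one feature map and every choice of initial weights.

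## 1 Introduction

Optimistic initialization is the simplest form of directed exploration. It needs no counts, confidence intervals or injected noise. Lim and DeJong (2005) explained its success through *admissibility*: in a lookup table, values that start high are unlikely to fall far below the optimal ones, so greedy choice does not discard a good action. They also reported good results on the acrobot and a mountain car, and suggested that the strategy extends to more general learners. Such problems are normally solved with overlapping features, to which their argument does not apply.

A small example shows the difficulty. Cover the plane with two square tilings, offset by half a tile in each direction. The value of a cell is the sum of the weights of its two tiles. Start every weight at $M/2$, so that every value is $M$. A cell $x$ shares one tile with three cells and its other tile with three more. Train these six cells to the value zero by gradient descent. Both weights of $x$ end at $-M/4$, so $x$ has the value $-M/2$ without ever having been visited. A higher initial value only makes $x$ look worse.

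We determine which features avoid this effect, and what follows for learning. Call the initial weights *persistent* if training any set of values to zero leaves a positive value wherever the data have not determined one. Our results are as follows.

1. Persistence is sufficient. A suitable multiple of a persistent vector makes greedy least-squares Q-learning admissible, with $\tilde O(\sqrt T)$ regret over $T$ episodes (Theorem 1).
2. Persistence is necessary. Without it, worst-case regret is linear, however the learner is tuned. With random actions added, it stays linear for exponentially many episodes (Theorem 2).
3. Initialization alone can explore a continuum. The exponential kernel on an interval and nested tilings of a cube both give polynomial learning time (Theorem 3).
4. No continuous one-to-one feature map on a square admits persistent weights, even with infinitely many features (Theorem 4).

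The last result covers Gaussian, Laplace and Matérn kernels, and every other continuous normalized kernel that tells points apart. Its proof turns persistent weights into a Markov chain that keeps hitting single points, and then shows that the plane has no room for such a chain.

## 2 Previous Work

Koenig and Simmons (1996) used admissibility to bound the cost of Q-learning in deterministic domains. For stochastic domains, Even-Dar and Mansour (2001) proved near-optimal convergence from very large initial values. Szita and Lőrincz (2008, 2009) obtained polynomial bounds from an optimistic initial model, both for tables and for factored models. In a table, an optimistic prior acts like a bonus of order $1/n$ after $n$ visits, a form also studied by Kolter and Ng (2009).

Much less is known when the values themselves share parameters. Machado, Srinivasan and Bowling (2014) proposed a practical way to make a linear approximator optimistic at the start. Rashid et al. (2020) observed that generalization in a network can quickly remove this optimism, and added a count-based term to compensate. We know of no earlier necessary and sufficient condition on the features.

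Other methods supply exploration separately. Jin et al. (2020) add a confidence bonus to least-squares value iteration. We use their model of linear tasks, and Lemma 3 follows their analysis. Osband, Aslanides and Cassirer (2018) use many random priors. Bastani, Bayati and Khosravi (2021) show that greedy learning can succeed when the contexts are sufficiently diverse. Our learner has one fixed initial vector, and we assume no diversity.

The condition we arrive at has a history outside learning. The maximum principle is due to Frostman (1935), and Choquet and Deny (1956) studied such principles for matrices. In linear complementarity, the same positivity condition defines the $n$-step vectors of hidden Minkowski matrices (Pang and Chandrasekaran, 1985; Morris and Lawrence, 1988). Lemma 2 is essentially a form of those results. Lemma 1 is an instance of determinantal averaging for least squares (see Dereziński and Warmuth, 2018). We include short proofs of both.

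Theorem 4 is motivated by the fact that planar Brownian motion misses points. Kesten (1969) studied this question for Lévy processes, and Nadler, Srebro and Zhou (2009) found a related degeneracy of Laplacian regularization. Our theorem assumes neither translation invariance nor a differential operator.

## 3 Admissibility with Features

Let $X$ be a set of at least two *labels*. Each label $x$ has a feature vector $\phi(x)$ in a separable Hilbert space. Put $K(x,y)=\langle\phi(x),\phi(y)\rangle$. We assume that

$$K(x,x)=1,\qquad 0\le K(x,y)<1\quad(x\ne y).$$

Normalized tile codings and the usual radial kernels have this form.

A *task* is an episodic Markov decision problem with horizon $H$, finite action sets and rewards in $[-1,1]$. It assigns a label to each state-action pair. The mean reward $r_h$ and transition law $P_h$ at step $h$ depend on the pair only through its label. As in Jin et al. (2020), the environment chooses the first state of each episode.

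The task is *$B$-linear* if, for every $h$ and every measurable $V$ with values in $[-H,H]$, there is a vector $\theta^V$ with $\|\theta^V\|\le B$ such that

$$r_h(x)+P_hV(x)=\langle\phi(x),\theta^V\rangle$$

on the labels that the task uses. At step $H$ this is required only for $V=0$. The *regret* is the expected sum, over $T$ episodes, of the optimal value of the first state minus the reward collected.

The learner has two parameters, an initial vector $\theta_0$ and a number $\lambda>0$. Before each episode it sets $V_{H+1}=0$ and computes, for $h=H,\dots,1$,

$$\theta_h=\arg\min_\theta\ \sum_i\big(\langle\phi(x_i),\theta\rangle-r_i-V_{h+1}(s_i')\big)^2+\lambda\|\theta-\theta_0\|^2 .$$

The sum runs over past transitions at step $h$. It sets $Q_h(x)=\langle\phi(x),\theta_h\rangle$ and takes $V_h(s)$ to be the largest $Q_h$-value at $s$, clipped to $[-H,H]$. It then acts greedily, with any rule for ties. The initial values are $f(x)=\langle\phi(x),\theta_0\rangle$.

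The first definition is that of Lim and DeJong, adapted to episodes.

**Definition 1.** *The learner is $(\epsilon,\delta)$-admissible if, before each episode, with probability at least $1-\delta$, we have $Q_h\ge Q_h^*-\epsilon$ for all steps and all state-action pairs.*

For $S\subseteq X$, let $\Pi_S$ be the orthogonal projection onto the span of $\phi(S)$.

**Definition 2.** *For finite $X$, the vector $\theta_0$ is persistent if*

$$\langle\theta_0,\ \phi(x)-\Pi_S\phi(x)\rangle>0$$

*for every $S\subseteq X$, possibly empty, and every $x$ with $\phi(x)$ outside the span of $\phi(S)$.*

The left side is the value that remains at $x$ after gradient descent has brought the values on $S$ to zero.

To describe partial training, take finitely supported weights $t_x\ge0$ and put

$$\Lambda=I+\sum_x t_x\,\phi(x)\phi(x)^\top,\qquad b(x)=\langle\phi(x),\Lambda^{-1}\theta_0\rangle,\qquad \sigma^2(x)=\langle\phi(x),\Lambda^{-1}\phi(x)\rangle .$$

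For the learner at step $h$, the weight $t_x$ is the number of past visits to $x$ at that step, divided by $\lambda$. Thus $b$ is the remaining optimism and $\sigma$ is the usual confidence width. If $X$ is finite and $\Phi$ has rows $\phi(x)^\top$, then

$$\Phi\Lambda^{-1}=(I+K\operatorname{diag}(t))^{-1}\Phi. \tag{1}$$

Write $K_S$ and $f_S$ for restrictions to $S$, and let $\mu^S=K_S^{-1}f_S$ whenever the inverse exists. The first lemma links optimism to uncertainty.

**Lemma 1.** *Let $X$ be finite and $K$ invertible. For all weights, $b(x)/\sigma^2(x)$ is a convex combination of the numbers $\mu^S(x)$ with $x\in S\subseteq X$.*

*Proof.* Let $A=I+K\operatorname{diag}(t)$. By (1), $b=A^{-1}f$. Apply Cramer's rule and expand each column $e_y+t_yK(\cdot,y)$ with $y\ne x$. This gives

$$b(x)\det A=\sum_{S\ni x}\Big(\prod_{y\in S\setminus\{x\}}t_y\Big)\det(K_S)\,\mu^S(x).$$

Replacing $f$ by $K(\cdot,x)$ turns $b(x)$ into $\sigma^2(x)$ and every $\mu^S(x)$ into $1$. Divide the two identities. □

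**Lemma 2.** *For finite $X$, the following are equivalent.*

- *(a) $\theta_0$ is persistent.*
- *(b) $K$ is invertible, and every entry of every $\mu^S$ is positive.*
- *(c) $f>0$, and for every nonzero $\mu\ge0$, the function $K\mu/f$ attains its maximum only where $\mu>0$.*
- *(d) $f>0$, and there is a matrix $p\ge0$ with all row sums less than one such that*

$$\frac{K(x,y)}{f(x)}\le\sum_z p(x,z)\frac{K(z,y)}{f(z)}\qquad\text{for all }x\ne y.$$

*Proof.* (a)⇔(b). Suppose $\phi(S)$ is linearly independent and $x\in S$. Then $\Pi_S\theta_0=\sum_{y\in S}\mu^S(y)\phi(y)$. For $v=\phi(x)-\Pi_{S\setminus\{x\}}\phi(x)$ we get $\langle\theta_0,v\rangle=\mu^S(x)\|v\|^2$. So (a) says exactly that $\mu^S>0$ for every independent $S$.

It remains to show that (a) excludes a minimal dependent set $S$. Such a set has at least three elements, because no two feature vectors are parallel. The coefficient vectors that represent $\Pi_S\theta_0$ over $\phi(S)$ form a line whose direction has no zero entry. The nonnegative ones form an interval, and any of these with a zero entry is an endpoint. By (a), each $x\in S$ gives a nonnegative representation that vanishes exactly at $x$. The interval would have three endpoints.

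(b)⇒(c). Singletons give $f>0$. Scale $\mu$ so that the maximum of $K\mu/f$ over its support is one. For $0<a<1$, put $g=f-aK\mu$, and take weights $t=a\mu/g$ on the support and zero elsewhere. Then $(I+K\operatorname{diag}(t))g=f$, so $g=b$. Lemma 1 gives $g\ge\kappa\sigma^2$, where $\kappa>0$ is the least entry of the $\mu^S$. For $x$ outside the support, $\sigma(x)$ is at least the distance from $\phi(x)$ to the span of the other feature vectors. Letting $a\to1$ gives $K\mu(x)<f(x)$.

(c)⇒(b). Minimize $\frac12\mu^\top K\mu-f^\top\mu$ over $\mu\ge0$ supported in a nonempty set $S$. A minimizer exists because $\mu^\top K\mu\ge\|\mu\|^2$ for $\mu\ge0$. It satisfies $K\mu\ge f$ on $S$, with equality on its support. By (c), its support is all of $S$, so $K_S\mu=f_S$. If $K_S$ were singular, moving along a null vector would give a minimizer with smaller support. Hence $K_S$ is invertible and $\mu^S=\mu>0$.

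(c)⇒(d). Fix $x$, and maximize $K\mu(x)$ subject to $\mu\ge0$, $\mu(x)=0$, and $K\mu\le f$ away from $x$. The feasible set is compact, so by (c) the maximum is less than $f(x)$. Linear programming duality gives $q\ge0$ with $\sum_zq_zf(z)<f(x)$ and $\sum_zq_zK(z,y)\ge K(x,y)$ for $y\ne x$. Set $p(x,z)=q_zf(z)/f(x)$.

(d)⇒(c). If $\mu(x)=0$, then $(K\mu/f)(x)\le\sum_zp(x,z)(K\mu/f)(z)$. This is less than the maximum of $K\mu/f$, which is positive. □

Condition (c) is the strict maximum principle. Condition (d) lets us test a given $\theta_0$ with $|X|$ linear programs, although Definition 2 involves all subsets. Condition (b) shows that a tile coding with more distinguishable cells than weights has no persistent vector.

We now turn to learning. For a past transition at step $h$, let

$$\xi_i=r_i+V_{h+1}(s_i')-(r_h+P_hV_{h+1})(x_i).$$

**Lemma 3.** *Consider a $B$-linear task. Suppose that $b\ge\max\{0,\beta\sigma-\epsilon\}$ for all weights. Suppose also that before each episode, with probability at least $1-\delta$,*

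$$B+\lambda^{-1}\Big\|\Lambda^{-1/2}\sum_i\xi_i\phi(x_i)\Big\|\le\beta\qquad\text{at every step }h. \tag{2}$$

*Then the learner is $(H\epsilon,\delta)$-admissible, and its regret is at most*

$$2HT(\epsilon+\delta)+2\,E\sum b(x).$$

*The sum runs over the $HT$ visited labels, with $b$ computed from the data available at each visit.*

*Proof.* With $V=V_{h+1}$, the normal equations give

$$\theta_h-\theta^V=\Lambda^{-1}\Big(\theta_0-\theta^V+\lambda^{-1}\sum_i\xi_i\phi(x_i)\Big). \tag{3}$$

Under (2), Cauchy–Schwarz and $\Lambda\succeq I$ give $|Q_h-r_h-P_hV_{h+1}-b|\le\beta\sigma$. Therefore

$$-\epsilon\le Q_h-r_h-P_hV_{h+1}\le 2b+\epsilon .$$

Backward induction on the left inequality gives $Q_h\ge Q_h^*-(H-h+1)\epsilon$. For the greedy policy $\pi$, the right inequality gives

$$(V_h-V_h^\pi)^+(s_h)\le 2b(x_h)+\epsilon+P_h(V_{h+1}-V_{h+1}^\pi)^+(x_h).$$

Clipping preserves both bounds because $V^*$ and $V^\pi$ lie in $[-H,H]$. So the episode loses at most $2H\epsilon+2E\sum_hb(x_h)$. If (2) fails, it loses at most $2H$. □

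**Theorem 1.** *Let $|X|=N$ and let $u$ be persistent. Let $\kappa$ and $\bar\kappa$ be the least and greatest entries of its vectors $\mu^S$. For $T\ge2$ and a sufficiently large absolute constant $C$, put*

$$\beta=B+CHN\sqrt{\ln(2HT)},\qquad \epsilon=\beta\sqrt{\frac{N\bar\kappa}{T\kappa}},\qquad \theta_0=\frac{\beta^2}{4\kappa\epsilon}\,u,\qquad\lambda=1 .$$

*On every $B$-linear task, the learner is $(H\epsilon,1/T)$-admissible for $T$ episodes, and its regret is*

$$O\Big(H\beta\sqrt{NT\bar\kappa/\kappa}\ \ln T\Big).$$

*Proof.* By Lemma 1, $b\ge\beta^2\sigma^2/(4\epsilon)\ge\beta\sigma-\epsilon$.

To check (2), let $n_x$ count the visits to $x$ at step $h$, and let $\Xi_x$ be the sum of their $\xi_i$. Since $\Lambda\succeq\sum_xn_x\phi(x)\phi(x)^\top$, Cauchy–Schwarz gives

$$\Big\|\Lambda^{-1/2}\sum_i\xi_i\phi(x_i)\Big\|^2\le\sum_{x:\,n_x>0}\Xi_x^2/n_x .$$

The function $V_{h+1}$ is determined by the $N$ clipped values of $Q_{h+1}$. Rounding these to multiples of $1/T$ leaves $(2HT+1)^N$ candidates and changes each $\Xi_x$ by at most $2$. For a fixed candidate, the noise terms at successive visits to $x$ are martingale differences bounded by $4H$.

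Apply Azuma's inequality with a union bound over candidates, steps, labels and visit counts. With probability at least $1-1/T$, all the sums satisfy $|\Xi_x|\le4H\sqrt{2n_x\ell}+2$, where $\ell=O(N\ln(2HT))$. This proves (2).

Lemma 1 also gives $b\le\beta^2\bar\kappa\sigma^2/(4\kappa\epsilon)$. Since $\sigma^2(x)\le1/(1+n_x)$,

$$\sum b(x)\le\frac{\beta^2\bar\kappa}{4\kappa\epsilon}\,HN(1+\ln T).$$

Now apply Lemma 3. □

Thus a persistent initial vector acts as a bonus proportional to the variance $\sigma^2$, up to the factor $\bar\kappa/\kappa$. The learner never computes this bonus.

## 4 Hard Tasks

To prove necessity we must allow $\theta_0$ and $\lambda$ to depend on $T$ and $H$. We also allow the learner to take a uniformly random action with probability $\zeta\in[0,1]$. For $\zeta=0$, read $(2/\zeta)^H$ as infinity.

**Theorem 2.** *For finite $X$, there are constants $c,B_0>0$, depending only on the features, with the following property. If $\theta_0$ is not persistent, then for every $\lambda,\zeta,H,T$ there is a deterministic $(B_0H)$-linear task, of horizon $1$ or $H$, on which the regret is at least*

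$$\frac cH\min\{T,(2/\zeta)^H\}-1 .$$

*Proof.* Let $F=\max_X|f|$ and $N=|X|$. Task 1 shows that $\lambda(1+F)$ must be small relative to $T$. Task 2 then exploits the failure of persistence. Both use linearly independent feature vectors, so both are $(B_0H)$-linear. All constants below depend only on the features. We may assume $T\ge4N$.

**Task 1.** This task has one step. Choose labels $1,2$ with $f_1\ge f_2$ and $\max(|f_1|,|f_2|)=F$, and put $k=K(1,2)$. Choose rewards with $r_2-r_1=1/2$ and $r_1+r_2=\pm1$, taking the sign opposite to that of $f_1+f_2$.

By (1) and (3), $Q-r=(I+K\operatorname{diag}(t))^{-1}(f-r)$ on these two labels. Inverting the matrix shows that $Q(1)-Q(2)$ has the sign of

$$f_1-f_2+A_1t_1+A_2t_2-\tfrac12(1-k^2)t_1t_2, \tag{4}$$

where

$$A_1=kf_1-f_2+(1-k)r_1,\qquad A_2=f_1-kf_2-(1-k)r_2 .$$

Both coefficients are at most $2(1+F)$ in magnitude. Moreover,

$$A_1+A_2=(1+k)(f_1-f_2)-\tfrac12(1-k),\qquad |A_1-A_2|=(1-k)(|f_1+f_2|+1).$$

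Hence the larger coefficient, say $A_i$, is at least $(1-k)(1+F)/4$.

For $n=\lfloor\min\{T/2,\lambda(1+F)\}\rfloor$ episodes, start in a state that offers only label $i$. Afterwards offer both labels. During the next $m=\lfloor(1-k)n/16\rfloor$ episodes, the other label $j$ has

$$t_j\le\frac{1-k}{16}\min\{t_i,\,1+F\}.$$

So (4) is at least $(1-k)(1+F)t_i(\frac14-\frac18-\frac1{32})>0$. The greedy action is the worse one in all $m$ episodes, and it is taken with probability at least $1/2$. The regret is therefore at least $m/4$.

This proves the theorem unless

$$\lambda(1+F)\le c_1T/H, \tag{5}$$

where $c_1$ is a small constant to be chosen. Assume (5) from now on.

**Task 2.** Take an independent set $S$ and a label $x$ such that

$$v=\phi(x)-\Pi_S\phi(x)\ne0,\qquad\langle\theta_0,v\rangle\le0 .$$

We may take $S$ nonempty. Indeed, if $f(x)\le0$, then for any $y\ne x$ the vector $\mu^{\{x,y\}}$ cannot be positive, which gives a violation with $|S|=1$. Fix $z\in S$.

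For each $y\in S$ there is a *forced state* whose only action has label $y$. There is also a *choice state*, with two actions labelled $z$ and $x$.

- A label $y\in S$ leads to its forced state. It pays $K(y,z)/4$ at step $H$ and zero earlier.
- The label $x$ leads to the choice state. It pays $1$ at step $H$ and $-1/(2H)$ earlier.

From the choice state, taking $x$ at every step earns more than $1/2$. Any other sequence earns at most $1/4$. Start $n=\lfloor T/(2N)\rfloor$ episodes in each forced state, and all later episodes in the choice state.

We claim that in these later episodes, until $x$ is taken at step $H$,

$$|Q_h(y)-K(y,z)/4|\le(H-h+1)\eta\quad(y\in S),\qquad Q_h(x)<Q_h(z), \tag{6}$$

where $\eta=C\lambda(1+F)/n$ for a suitable constant $C$. By (5), we can make $H\eta$ as small as needed.

Use backward induction on $h$. All samples of a label $y$ at step $h$ have the same target $\tau_y$. The induction hypothesis shows that $|\tau_y|\le2$ and that no target is clipped. With $n_y$ the visit counts, the normal equations read

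$$\theta_h-\theta_0=\sum_{y\in S\cup\{x\}}a_y\phi(y),\qquad\lambda a_y=n_y(\tau_y-Q_h(y)).$$

Some vector within $O(1+F)$ of $\theta_0$ fits all targets exactly. Comparing objective values gives $\|\theta_h-\theta_0\|=O(1+F)$, and hence $|a_y|\le C(1+F)$. So $|Q_h(y)-\tau_y|\le\eta$ for $y\in S$, which proves the first part of (6).

For the second part, write

$$Q_h(x)=\langle\theta_h,\Pi_S\phi(x)\rangle+\langle\theta_0,v\rangle+a_x\|v\|^2. \tag{7}$$

The first term is a fixed linear combination of the values on $S$. Since $z\in S$, it equals $K(x,z)/4+O(H\eta)$. There are two cases.

- If $a_x\le0$, then $Q_h(x)\le K(x,z)/4+O(H\eta)<1/4-H\eta\le Q_h(z)$.
- If $a_x>0$, then $x$ has been sampled at step $h$, so $h<H$. Hence $Q_h(x)<\tau_x=Q_{h+1}(z)-\frac1{2H}\le Q_h(z)+\eta-\frac1{2H}<Q_h(z)$.

This proves (6). Until the reward of $1$ is found, each episode therefore finds it with probability $(\zeta/2)^H$. With probability at least $1/2$, it is missed in the first $\lfloor\frac12\min\{T,(2/\zeta)^H\}\rfloor$ episodes from the choice state. Each of these loses at least $1/4$. □

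Theorems 1 and 2 give the characterization.

**Corollary 1.** *For finite $X$, the greedy learner can be tuned to have worst-case regret $o(T)$, for all $H$ and $B$, if and only if a persistent vector exists. It can then be tuned to have regret $\tilde O(\sqrt T)$. If the initial vector must be a positive multiple of a given $u$, the condition is that $u$ be persistent.*

Two remarks extend Task 2. First, suppose that each action has its own copy of the state features. The label of $x$'s cell under another action is orthogonal to the copy containing the violation. We can add that label to $S$ and use it as $z$, so that both actions of the choice state belong to one cell.

Second, the task also defeats incremental greedy Q-learning with any constant learning rate $\alpha\in(0,1]$. Take $H=1$ and cycle through the forced states. A full cycle strictly contracts the error on the span of $\phi(S)$, and $\theta-\theta_0$ stays in that span. After enough cycles, (7) holds with $a_x=0$ and gives $Q(x)<Q(z)$ with a fixed margin. Later updates of $z$ move $\theta$ by at most the remaining error at $z$. So $x$ is never tried.

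### 4.1 Continuous Problems

The bound of Theorem 1 grows with the number of labels. We now give two representations of a continuum for which constant initial values suffice. Both have the following properties, for some exponent $q$.

- **(G1)** For every finite $S$, the matrix $K_S$ is invertible, and its inverse has no positive off-diagonal entry.
- **(G2)** There is a finite measure $\nu$ with $\int K(x,y)\,d\nu(y)=1$ for all $x$. For all $x$ and $\rho\le1$, it gives mass at least $(\rho/2)^q$ to $\{y:\|\phi(y)-\phi(x)\|\le\rho\}$.

*The exponential kernel.* Let $X=[0,1]$ and $K(x,y)=e^{-|x-y|}$. For ordered points, $K_S^{-1}$ is tridiagonal. Its entry for neighbours with $K(x,y)=k$ is $-k/(1-k^2)$, so (G1) holds. Let $\nu$ be half of Lebesgue measure, plus mass $1/2$ at each endpoint. Since $\|\phi(x)-\phi(y)\|^2\le2|x-y|$, (G2) holds with $q=2$.

*Nested tilings.* Let $X=[0,1)^D$. For each $j\ge1$, give each dyadic cube of side $2^{-j}$ a feature equal to $2^{-j/2}$ on that cube and zero elsewhere. Then $K(x,y)\ge\min\{K(x,z),K(z,y)\}$. Martínez, Michon and San Martín (1994) proved that a symmetric nonnegative matrix with this property, whose diagonal entries strictly exceed the rest of their rows, has an inverse with nonpositive off-diagonal entries. This gives (G1). Taking $\nu$ to be $2^{D+1}-1$ times Lebesgue measure gives (G2) with $q=2D$.

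Both properties are preserved if each of finitely many actions has its own copy of the features.

**Theorem 3.** *Assume (G1) and (G2), and let $0<\epsilon<1$. There are numbers $M$, $1/\eta$ and $T_0$, bounded by polynomials in $H,B,\nu(X),1/\epsilon$ that depend only on $q$, such that the following holds. For $T\ge T_0$, the greedy learner with constant initial value $M$ and $\lambda=\eta T$ is $(H\epsilon,\epsilon)$-admissible for $T$ episodes on every $B$-linear task. Its regret is at most $6H\epsilon T$.*

*Proof.* Let $\theta_0=M\int\phi\,d\nu$. Then $f\equiv M$ and $\|\theta_0\|^2=M^2\nu(X)$.

Put $\Sigma(x,y)=\langle\phi(x),\Lambda^{-1}\phi(y)\rangle$. On any finite set $S$ containing the data, (1) gives $\Sigma=(K_S^{-1}+\operatorname{diag}(t))^{-1}$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $\Sigma(x,y)\ge0$ for all $x,y$. Also $\|\Lambda^{-1}\phi(x)\|\le\sigma(x)$, so

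$$\Sigma(x,y)\ge\sigma^2(x)-\sigma(x)\|\phi(y)-\phi(x)\| .$$

Keeping only the labels within feature distance $\sigma(x)/2$ of $x$, we get

$$b(x)=M\int\Sigma(x,y)\,d\nu(y)\ge\frac M2\,\sigma^2(x)\Big(\frac{\sigma(x)}4\Big)^q .$$

Take $\beta=B+1$ and $M=2\beta^2\epsilon^{-1}(4\beta/\epsilon)^q$. Then $b\ge0$ always, and $b\ge\beta\sigma$ whenever $\beta\sigma\ge\epsilon$. This is the first hypothesis of Lemma 3.

Take $\eta=\epsilon^2/(2\|\theta_0\|^2)$ and suppose $\lambda\ge1$. By the Sherman–Morrison formula, a visit to $x$ lowers $\langle\theta_0,\Lambda^{-1}\theta_0\rangle$ by $b(x)^2/(\lambda+\sigma^2(x))$. At each step $h$, the sum of $b(x)^2$ over all episodes is therefore at most $2\lambda\|\theta_0\|^2=\epsilon^2T$. Cauchy–Schwarz gives $\sum b(x)\le H\epsilon T$.

It remains to verify (2) with $\delta=\epsilon$. It suffices to show that $\|\sum_i\xi_i\phi(x_i)\|\le\lambda$. The normal equations give $\|\theta_h\|\le R:=\|\theta_0\|+2H/\eta$. Choose a maximal set of labels whose mutual feature distances exceed $\rho=\eta/(8R)$. By (G2), it has at most $N'=\nu(X)(4/\rho)^q$ elements.

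Replace each clipped $Q$-value by its value at the nearest chosen label, rounded towards zero to a multiple of $\eta/8$. This changes $V_{h+1}$ by at most $\eta/4$, and the noise sum by at most $\lambda/2$. It leaves at most $(16H/\eta+1)^{N'}$ candidates.

A Hilbert-space martingale with at most $T$ increments, each of norm at most $4H$, has norm above $4H\sqrt{2T\ell}$ with probability at most $2e^{-\ell}$ (Pinelis, 1994). Take

$$\ell=N'\ln(16H/\eta+1)+\ln(2H/\epsilon),\qquad T_0=128H^2\ell/\eta^2 .$$

For $T\ge T_0$ we have $\lambda\ge1$ and $4H\sqrt{2T\ell}\le\lambda/2$. A union bound over steps and candidates proves (2), and Lemma 3 completes the proof. □

The first representation is continuous but one-dimensional. The second works in every dimension but is discontinuous. Our last theorem shows that continuity and a second dimension cannot be combined.

**Theorem 4.** *Let $\phi$ be a continuous one-to-one map from a square into the unit sphere of a Hilbert space. Then the square has a finite subset $X$, with $K\ge1/2$ on $X\times X$, on which no vector is persistent. Consequently, the lower bound of Theorem 2 holds for all initial weights, with constants depending only on $\phi$.*

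*Proof.* Choose a closed subsquare $\Omega$ on which $K\ge1/2$. Suppose that every finite subset of $\Omega$ has a persistent vector. We construct planar processes with uniformly bounded quadratic variation, and show that they make too many returns to small discs.

*Step 1: coordinates.* Fix $w_0\in\Omega$. The functions $K(\cdot,y)/K(\cdot,w_0)$, for $y\in\Omega$, separate points. Indeed, if they agree at $x$ and $x'$ for both $y=x$ and $y=x'$, then $K(x,x')=1$.

By the Stone–Weierstrass theorem, there are points $w_1,\dots,w_m$ and a polynomial map $P:\mathbb R^m\to\mathbb R^2$ such that

$$G(x)=P\Big(\frac{K(x,w_1)}{K(x,w_0)},\dots,\frac{K(x,w_m)}{K(x,w_0)}\Big)$$

differs from $x$ by at most a quarter of the side of $\Omega$. For $z$ in the concentric square of half the side, $x\mapsto x-G(x)+z$ maps $\Omega$ into itself. Brouwer's theorem gives $z\in G(\Omega)$, so $G(\Omega)$ has positive area. Let $W=\{w_0,\dots,w_m\}$.

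*Step 2: a limiting initial function.* Take finite sets $W\subseteq X_1\subseteq X_2\subseteq\cdots$ with dense union in $\Omega$. Let $f_n$ be the values of a persistent vector on $X_n$, scaled so that $f_n(w_0)=1$. Definition 2 with $|S|\le1$ gives $f_n>0$ and $f_n(x)\ge K(x,y)f_n(y)$. Hence

$$\tfrac12\le f_n\le2,\qquad|\ln f_n(x)-\ln f_n(y)|\le-\ln K(x,y).$$

By the diagonal argument of Arzelà and Ascoli, we may pass to a subsequence with $\max_{X_n}|f_n-f|\to0$ for a continuous function $f$ on $\Omega$. Define

$$k^n_y(x)=K(x,y)\frac{f_n(y)}{f_n(x)},\qquad k_y(x)=K(x,y)\frac{f(y)}{f(x)} .$$

Both lie between $K(x,y)^2$ and $1$. Passing to the limit in Lemma 2(c), every finite nonnegative combination of the $k_y$ attains its maximum at one of the points $y$ used.

*Step 3: a negligible set.* For $w\in W$, let $E_w=\{y\in\Omega:k_y(w)=1\}$. This set is compact and contains $w$. We claim that $G(E_w)$ has zero area.

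For $y,y'\in E_w$, put $a=1-k_{y'}(y)$ and $a'=1-k_y(y')$. The function $ak_y+a'k_{y'}$ equals $a+a'-aa'$ at both $y$ and $y'$, and equals $a+a'$ at $w$. By Step 2, $aa'=0$.

Put $\psi=\phi/f$, so that $k_y(x)=\langle\psi(x),\psi(y)\rangle/\|\psi(y)\|^2$. Since $aa'=0$ and $k\le1$,

$$\langle\psi(y),\psi(y')\rangle=\min\{\|\psi(y)\|^2,\|\psi(y')\|^2\}.$$

Thus $\|\psi\|$ totally orders $E_w$. Along any finite increasing sequence, the increments $\Delta\psi$ are orthogonal, and their squared lengths sum to at most $4$. For a unit vector $v$ and suitable signs,

$$\sum|\langle\Delta\psi,v\rangle|\le\Big\|\sum\pm\Delta\psi\Big\|\le2 .$$

The map $G$ is a Lipschitz function of the numbers $\langle\psi(x),\phi(w_i)\rangle\in[1/4,2]$. So $G$ has bounded variation along $E_w$. Its image can be covered by $O(1/\rho)$ discs of radius $\rho$ for every small $\rho$, which proves the claim.

*Step 4: few returns.* Lemma 2(d) gives a Markov chain $(x_t)$ on $X_n$. Send the missing probability to an extra state $\dagger$, where every $k^n_y$ is zero. Stop the chain on $W\cup\{\dagger\}$, which it reaches almost surely. By (d), $k^n_y(x_t)$ is a submartingale until the chain hits $y$.

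In particular, $Z_t=k^n_w(x_t)$ is a submartingale in $[0,1]$ for each $w\in W$. Write $E_t$ for expectation given the past. Then $E\sum_t|E_t\Delta Z_t|\le1$. The identity $(\Delta Z_t)^2=\Delta(Z_t^2)-2Z_t\Delta Z_t$ also gives $E\sum_t(\Delta Z_t)^2\le1$.

Set $G(\dagger)=P(0)$ and $Y_t=G(x_t)$. On $X_n$, the arguments of $P$ are $k^n_{w_i}/(f_n(w_i)k^n_{w_0})$, and $k^n_{w_0}\ge1/4$. Replace the reciprocal of $k^n_{w_0}$ by a smooth function on $[0,1]$ that agrees with it on $[1/4,1]$. This expresses $Y_t$ as a function of $(k^n_w(x_t))_{w\in W}$ whose first two derivatives are bounded on the unit cube, uniformly in $n$. Taylor's theorem gives

$$E\sum_t\big(|\Delta Y_t|^2+|E_t\Delta Y_t|\big)\le C, \tag{8}$$

where $C$ is independent of $n$ and of the starting distribution.

For $z\in\mathbb R^2$ and $0<\rho\le1$, let $R(z)$ count the passages of $Y$ from distance at least $2\rho$ from $z$ to distance at most $\rho$. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one at radius at most $1$ and zero at radius at least $2$. Put $U_t=\chi((Y_t-z)/\rho)$.

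Sum the increments of $U$ from each time that $Y$ is at distance at least $2\rho$ until it is next within $\rho$. Each completed passage contributes one, and an unfinished passage contributes at least zero. These increments are selected predictably, so $ER(z)\le E\sum_t|E_t\Delta U_t|$. Taylor's formula with integral remainder, integrated over $z$, gives

$$\int|E_t\Delta U_t|\,dz\le\rho\,\|\nabla\chi\|_{L^1}|E_t\Delta Y_t|+\|\nabla^2\chi\|_{L^1}E_t|\Delta Y_t|^2 .$$

Here the area factor $\rho^2$ cancels the factor $\rho^{-2}$ from the second derivative. By (8),

$$\int ER(z)\,dz\le C', \tag{9}$$

with $C'$ independent of $n$, $\rho$ and the starting distribution.

We also need to control long steps. For $J>0$, let $A(z)$ be the event that some step of $Y$ starts within $2\rho$ of $z$ and is longer than $J\rho$. By (8), the expected number of steps that long is at most $C/(J\rho)^2$. Hence

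$$\int\Pr(A(z))\,dz\le4\pi C/J^2. \tag{10}$$

*Step 5: many returns.* By Steps 1 and 3, there is a compact set $\Gamma\subseteq G(\Omega)$ of area $|\Gamma|>0$ that avoids $G(\dagger)$ and every $G(E_w)$. By compactness, there are a neighbourhood $O$ of $G^{-1}(\Gamma)$ and a constant $c_0>0$ such that, for large $n$,

$$k^n_y(w)\le1-c_0\qquad(y\in O\cap X_n,\ w\in W).$$

For such $y$, optional stopping of $k^n_y(x_t)$ gives

$$\Pr(\text{the chain started at }x\text{ misses }y)\le\frac{1-k^n_y(x)}{c_0}\le\frac{1-K(x,y)^2}{c_0}. \tag{11}$$

Start the chain uniformly on a fixed, sufficiently dense set $X_{n_0}$. By (11), for all large $n$, each $y\in O\cap X_n$ is hit with probability at least $p_0=1/(2|X_{n_0}|)$. Fix $J$ with $4\pi C/J^2\le p_0|\Gamma|/8$.

Let $L$ be any positive integer. Choose $r>0$ so that the right side of (11) is at most $1/(2L)$ whenever $|x-y|\le2r$. For each $z\in\Gamma$, compactness shows that for all sufficiently small $\rho$,

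$$|G(x)-z|\le(J+2)\rho\quad\Longrightarrow\quad\operatorname{dist}(x,G^{-1}(z))\le r. \tag{12}$$

So we can fix $\rho\le1$ such that (12) holds for all $z$ in a set $\Gamma'\subseteq\Gamma$ of outer measure at least $|\Gamma|/2$. We also require that $\Gamma$ be farther than $(J+2)\rho$ from $G(W\cup\{\dagger\})$. Finally, take $n$ so large that every $x\in G^{-1}(\Gamma)$ is within $r$ of some $y\in O\cap X_n$ with $|G(y)-G(x)|\le\rho$.

Fix $z\in\Gamma'$. With probability at least $p_0$, the process $Y$ comes within $\rho$ of $z$. After each such visit it must reach distance at least $2\rho$, because its final position is far from $z$. Suppose it does so by a step of length at most $J\rho$. By (12), the chain is then within $2r$ of some $y\in O\cap X_n$ with $|G(y)-z|\le\rho$. By (11), $Y$ returns with conditional probability at least $1-1/(2L)$.

A union bound over the first $L$ departures gives

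$$\Pr(R(z)\ge L)+\Pr(A(z))\ge p_0/2\qquad(z\in\Gamma').$$

Integrating and using (10), we obtain

$$\int ER(z)\,dz\ge Lp_0|\Gamma|/8 .$$

Neither $p_0$ nor $\Gamma$ depends on $L$. For large $L$, this contradicts (9). □

## 5 Conclusion

For greedy least-squares Q-learning on a finite set of feature vectors, optimistic initial values can be made to work exactly when they satisfy the strict maximum principle. On continuous spaces, the condition separates representations that are often treated as interchangeable. Nested tilings preserve optimism, offset tilings of the plane do not, and no continuous one-to-one representation of a square does.

The results have three limits. The positive theorems use a learner that refits its stored transitions, and we have not proved them for incremental updates. The lower bounds let the environment change its starting states during learning. Theorem 4 rules out vanishing average regret, but gives no explicit size for the remaining loss, which may be small for very local features. Estimating that loss for common kernels is the natural next question.
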